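# Optimal Query–Pool Trade-offs for Junta Testers and Sample Extractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its random seed is fixed, an adaptive algorithm can only query strings from a certain pool. Chakraborty, García-Soriano and Matsliah [CGM11] introduced the size $p$ of this pool, under the name *non-adaptive complexity*, in their work on sample extractors for juntas. We determine how the number of queries depends on it. For small constant $\epsilon$ and every $p\ge \mathrm{poly}(k)$, testing $k$-juntas takes
$$\Theta\left(k^{3/2}/\log p+k\log k\right)$$
queries. One-sided testing and the preprocessing step of a sample extractor both take $\Theta(k^2/\log p+k\log k)$ queries.

Thus the $\widetilde\Omega(k^{3/2})$ lower bound of Chen et al. [CST$^+$17] for non-adaptive testers extends to all adaptive testers with a polynomial pool. On the other hand, the optimal query complexity of Blais's tester [Bla09] can be reached with a pool of size $2^{O(\sqrt k/\log k)}$.

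We also obtain a query–memory trade-off: with $S\ge \mathrm{polylog}(k)$ bits of memory, junta testing takes $\widetilde\Theta(k^{3/2}/S+k)$ queries. In contrast, every sample extractor must store $\Omega(k)$ bits, however many queries it makes.

**Keywords:** property testing, juntas, sample extractors, adaptivity, query–memory trade-offs

## 1 Introduction

Consider a randomized algorithm that makes $q$ queries to a function $f:\{0,1\}^n\to\{0,1\}$, and imagine that its queries have to be prepared before $f$ arrives. The algorithm tosses its coins and prepares $p$ strings. Afterwards it chooses adaptively which of them to submit. A non-adaptive algorithm has $p=q$, and every algorithm has $p\le 2^q$. We ask how large this *pool* must be before adaptivity starts to pay off.

The parameter $p$ comes from [CGM11]. That paper builds a *sample extractor*: after $\widetilde O(k)$ preprocessing queries to a function close to a $k$-junta, it produces random labelled examples of the core of the junta at one query each. The examples are then used for testing by implicit learning [DLM$^+$07]. The preprocessor is the junta tester of Blais [Bla09], and $p$ serves to measure its tolerance.

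For junta testing with constant $\epsilon$, the two ends of the range are understood. Non-adaptive testing takes $\widetilde\Theta(k^{3/2})$ queries [Bla08, CST$^+$17], and unrestricted testing takes $\Theta(k\log k)$ [Bla09, Sağ18]. One might hope that a polynomial pool already suffices for the smaller bound, since binary search needs few prepared strings. Indeed, Lemma 7 of [CGM11] states that Blais's tester has $p=\mathrm{poly}(k/\epsilon)$. However, the count given there treats the set of blocks found so far as fixed, whereas this set varies with $f$. We show that *no* junta tester with $\widetilde O(k)$ queries has a polynomial pool, and we find the whole trade-off. The tolerance that [CGM11] deduce from their lemma is nevertheless correct (Remark 1).

The pool size also bounds memory from below, because an algorithm with $2^S$ configurations has at most $2^S$ possible queries. Blais's tester remembers a list of up to $k$ relevant blocks. It turns out that about $\sqrt k$ bits are necessary and sufficient for testing with $\widetilde O(k)$ queries.

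Our testers combine the binary search of [Bla09] with an idea from [Bla08]: a function far from $k$-juntas has $k+\ell$ variables of influence about $\epsilon/\ell$ for some $\ell$, and for $\ell>\sqrt k$ these can be counted by sampling. Two further ingredients are needed. First, we examine many variables with each query, so we need lower bounds on the influence of *sets* of such variables. Second, to avoid logarithmic losses we handle all $\ell$ in one run, by repeatedly discarding half of the blocks. Repeated halving is familiar from the counting of distinct elements in data streams [GT01].

Our hard functions are a variant of those of [CST$^+$17], and the reduction to a coin-tossing problem follows theirs. We take their union bound over the pool and analyse the coin problem for adaptive algorithms (see [LV21] for a related adaptive coin problem). Extractors require a separate argument. We show that every one-query sampler encodes a nearly perfect hash function for the relevant variables. This costs $\Omega(k)$ bits of information, as in the classical bound for perfect hashing [FK84].

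Other restrictions on adaptivity have been studied. Canonne and Gur [CG17] count rounds. In active testing [BBBY12, AHW13] the pool consists of independent random strings, whereas here the algorithm designs it. Memory bounds have been considered for learning from random examples [Raz16] and in the huge object model [AF23]. We know of no earlier trade-off between queries and either a designed pool or memory for junta testing.

**Organization.** Section 2 fixes notation and Section 3 states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Three short calculations are deferred to the Appendix.

## 2 Notation

Throughout, $k$ exceeds a sufficiently large absolute constant and $0<\epsilon\le1/2$. Logarithms are binary, and $\widetilde O,\widetilde\Theta$ hide powers of $\log k$.

We write $\mathsf{Jun}_k$ for the class of $k$-juntas and $\mathsf{Jun}_H$ for the functions depending only on variables in $H$. Distance is relative Hamming distance, and $f^*$ is a fixed $k$-junta closest to $f$. The *core* of a $k$-junta is the function on $\{0,1\}^k$ that it computes on its relevant variables, with dummy variables added if necessary.

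The *influence* $\mathrm{Inf}_f(B)$ is the probability that $f$ changes when the coordinates in $B$ of a uniform input are resampled. It is monotone and subadditive, and [FKR$^+$04]
$$\mathrm{Inf}_f([n]\setminus H)\le 2\,\mathrm{dist}(f,\mathsf{Jun}_H),\qquad \mathrm{Inf}_f(B)=\tfrac12\sum_{Y\cap B\ne\emptyset}\widehat F(Y)^2,\quad F=(-1)^f. \tag{1}$$

An *$\epsilon$-tester* accepts $k$-juntas and rejects functions $\epsilon$-far from $\mathsf{Jun}_k$, each with probability at least $2/3$. It is *one-sided* if it never rejects a $k$-junta.

For a seed $r$, the *pool* $Q(r)$ consists of all strings that the algorithm queries with seed $r$ on at least one function. The algorithm has *pool size* $p$ if $|Q(r)|\le p$ for all $r$. It uses *$S$ bits of memory* if, for every $r$, it is a branching program with at most $2^S$ nodes, each inner node being labelled by a query. So the seed can be read for free, and $S$ bits of memory imply pool size $2^S$.

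An *$\epsilon$-noisy sampler* for $g:\{0,1\}^k\to\{0,1\}$ uses fresh coins to output a pair $(z,b)$, where $z$ is uniform and $\Pr[b\ne g(z)]\le\epsilon$. Following [CGM11], an *$\epsilon$-extractor* consists of a preprocessor and a sampler. The preprocessor queries $f$ and either rejects, or accepts and outputs a *state*. The sampler receives the state and the preprocessor's seed, and makes one query per execution. For every $f$, the following must hold with probability at least $4/5$:

- if $f$ is a $k$-junta, the preprocessor accepts;
- if it accepts, then $\mathrm{dist}(f,f^*)<\epsilon$ and the sampler is an $\epsilon$-noisy sampler for some permutation of the core of $f^*$.

The query complexity and pool size of an extractor are those of its preprocessor. The sampler's query need not lie in the pool.

## 3 Results

### 3.1 Upper bounds

**Theorem 1.** *For every $p\ge(k/\epsilon)^6$ there is an $\epsilon$-tester with pool size $p$ and query complexity*
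$$O\left(\frac{k^{3/2}}{\epsilon\log p}+\frac{k\log k}{\epsilon}\right).$$

**Theorem 2.** *There is a constant $C$ such that, for every $S\ge C(\log^2k+\log(1/\epsilon))$, some $\epsilon$-tester uses $S$ bits of memory and makes $\widetilde O\big((k^{3/2}/S+k)/\epsilon\big)$ queries.*

**Theorem 3.** *For every $p\ge(k/\epsilon)^6$ there is an $\epsilon$-extractor with pool size $p$ and query complexity*
$$O\left(\frac{k^2}{\epsilon\log p}+\frac k\epsilon+k\log k\right).$$
*Its preprocessor is a one-sided $\epsilon$-tester.*

### 3.2 Lower bounds

**Theorem 4.** *Let $n\ge3k$, $\;2^{-k/10}\le\epsilon\le1/2000$, $\;p\ge2$ and $d=\min(k,\log p)$.*

1. *Every $\epsilon$-tester with pool size $p$ makes $\Omega(k^{3/2}/(\epsilon d))$ queries.*
2. *Every one-sided $\epsilon$-tester with pool size $p$ makes $\Omega(k^2/(\epsilon d))$ queries.*
3. *Every $\epsilon$-extractor with pool size $p$ makes $\Omega(k^2/(\epsilon d))$ queries.*
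4. *Every $\epsilon$-extractor needs a state of $\Omega(k)$ bits.*

*Items 3 and 4 hold even if $f$ is promised to be a $k$-junta.*

Sağlam [Sağ18, Theorem 1.8] proved that deciding whether two $n$-bit strings are within distance $k$ takes $\Omega(k\log k)$ bits of randomized communication, once $n$ exceeds a constant times $k^2$. By the reduction of [BBM12], the same bound holds for the queries of junta testers, and hence of extractors. For such $n$, constant $\epsilon\le 1/2000$, and $p,S$ as in Theorems 1–3, we obtain the following.

| Task | This work | Earlier work |
|---|---|---|
| Testing, pool size $p$ | $\Theta(k^{3/2}/\log p+k\log k)$ | $\widetilde\Theta(k^{3/2})$ if non-adaptive; $\Theta(k\log k)$ if unrestricted |
| Testing, memory $S$ | $\widetilde\Theta(k^{3/2}/S+k)$ | $O(k\log k)$ using $O(k\log k)$ bits [Bla09] |
| One-sided testing, pool size $p$ | $\Theta(k^2/\log p+k\log k)$ | $\Theta(k\log k)$ if unrestricted |
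| Extraction, pool size $p$ | $\Theta(k^2/\log p+k\log k)$ | $O(k\log k)$ if unrestricted [CGM11] |

**Corollary 1.** *In this setting, $O(k\log k)$ queries suffice for testing if and only if $\log p=\Omega(\sqrt k/\log k)$. They suffice for one-sided testing, or for extraction, if and only if $\log p=\Omega(k/\log k)$.*

Theorem 3 is tight for every $\epsilon$ in the range of Theorem 4. In particular, the preprocessing cost $O(k/\epsilon+k\log k)$ of [CGM11] is optimal. Theorem 1 is tight for all these $\epsilon$ when $\log p\le\sqrt k/\log k$. For larger pools and subconstant $\epsilon$, our two-sided bounds do not match.

## 4 Proofs of the upper bounds

### 4.1 Overview

Blais's tester splits the variables into blocks. It repeatedly resamples all blocks not yet known to be relevant, and performs a binary search whenever the value of $f$ changes. Its pool is large because there are many possible sets of known blocks.

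We instead throw about a $t/k$ fraction of the blocks into $t$ buckets, and resample the buckets that contain no known block. There are only $2^t$ possible choices, but relevant blocks are found about $k/t$ times more slowly. This already gives Theorem 3.

A two-sided tester need not exhibit $k+1$ relevant blocks. Ours keeps a *budget*: the number of further relevant blocks that a $k$-junta could plausibly have. After each stage it discards a random half of the blocks and roughly halves the budget. The next stage can then examine the surviving blocks more thoroughly at a lower cost.

Suppose that there are $k+\ell$ influential blocks. If $\ell\gg\sqrt k$, the excess $\ell$ survives the sampling errors. If $\ell$ is smaller, most of these blocks are found before the first halving. This makes the sampling errors smaller too.

### 4.2 Main lemmas and proof of Theorem 1

All our algorithms begin by assigning the variables independently and uniformly to $N=ck^2$ blocks, where $c\ge100$ is a large even constant. The influence of a set of blocks is that of their union. A block is *relevant* if it contains a relevant variable.

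**Lemma 1 ([BWY12, Lemma 2]).** *If $f$ is $\epsilon$-far from $\mathsf{Jun}_k$, then with probability at least $5/6$ the complement of every union of $k$ blocks has influence at least $\epsilon/4$.*

A *level* is a power of two $\ell$ with $1\le\ell\le N$. Set
$$\gamma_\ell=c_0\,\epsilon\left(\frac1{\log k}+\min\Big(\frac{\ell}{\sqrt k},\frac{\sqrt k}{\ell}\Big)^{1/3}\right).$$
There are $O(\log k)$ levels, and the second terms form two geometric series. So we can fix an absolute constant $c_0>0$ with $\sum_\ell\gamma_\ell\le\epsilon/8$.

**Definition 1.** A set $G$ of blocks is *$\ell$-expanding* if $|G|=k+\ell$ and every $B\subseteq G$ satisfies $\mathrm{Inf}_f(B)\ge\gamma_\ell\min(|B|,\ell)/\ell$.

**Lemma 2.** *If the conclusion of Lemma 1 holds, there is an $\ell$-expanding set for some level $\ell$.*

The proof is in Section 4.3. All queries of our testers are made by the following procedure. Here $L$ is a set of *live* blocks and $K$ is the set of *known* blocks.

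**Algorithm 1** ($\mathsf{Probe}(L,K,\delta,t)$)

1. Independently for each block of $L$, with probability $\delta$ put it in a uniformly random one of $t$ buckets.
2. Let $R$ be the union of the buckets that contain no block of $K$.
3. Pick uniform $x,y\in\{0,1\}^n$. For $0\le i\le N$, let the *hybrid* $z^i$ agree with $y$ on the blocks of $R$ of index at most $i$, and with $x$ elsewhere.
4. If $f(z^0)\ne f(z^N)$, find by binary search an $i$ with $f(z^{i-1})\ne f(z^i)$, and add block $i$ to $K$. In this case the call *succeeds*.

**Observation 1.** *A call makes two queries, and $O(\log k)$ more if it succeeds. The block it finds is relevant and lies in $L\setminus K$. Once $L,\delta,t$ and the coins are fixed, its queries lie in a set of at most $2^t(N+1)$ strings that depends on neither $K$ nor $f$.*

We say that a call is *light* if $\delta|K\cap L|\le t/4$.

**Lemma 3.** *A light call succeeds with probability at least $\frac\delta4\mathrm{Inf}_f(L\setminus K)$. If $L\setminus K$ contains at least $u$ blocks of an $\ell$-expanding set, it also succeeds with probability at least*
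$$\frac{\gamma_\ell}2\cdot\frac{au}{1+au},\qquad\text{where } a=\frac{\delta}{2\ell}.$$

**Lemma 4.** *Suppose that $L\setminus K$ contains at least $u_0$ blocks of an $\ell$-expanding set. Consider a process that makes $T\ge8u_0/\gamma_\ell$ light calls with the same $L,\delta,t$, unless it is aborted. Let $u=0$ if it is aborted, and otherwise let $u=\max(0,\,u_0-\text{number of successes})$. Then*
$$\mathbb E[u]\le u_0\exp\left(-\frac{\gamma_\ell\,\delta\, T}{16\ell}\right).$$

These two lemmas are proved in Appendices A and B.

We can now describe the tester. Let $C$ be a large constant and $t=\lfloor(\log p)/6\rfloor$. Let $J$ be the least integer with $\sqrt k\,2^{3J/4}\ge k\log k$, so that $2^J\le k^{3/4}$. Put
$$\lambda_j=j+2,\qquad \delta_j=\min\Big(1,\frac{t2^j}{5k}\Big),\qquad T_j=\left\lceil\frac C\epsilon\Big(\frac{\sqrt k\,2^{3j/4}}{\delta_j}+\frac{k\log k}{2^j}\Big)\right\rceil .$$

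**Algorithm 2**

1. Let $L$ be the set of all blocks. Set $K\leftarrow\emptyset$ and $m\leftarrow k$.
2. For each stage $j=0,\dots,J$:
   - Call $\mathsf{Probe}(L,K,\delta_j,t)$ a total of $T_j$ times. After each success decrease $m$ by one, and **reject** if $m<0$.
   - If $j<J$, *halve*: keep each block of $L$ independently with probability $1/2$, and set $m\leftarrow\lfloor m/2+\lambda_j\sqrt m\rfloor$.
3. **Accept.**

*Proof (of Theorem 1).* We will twice use the following estimate for nonnegative sequences:
$$w_0\le k\ \text{ and }\ w_{j+1}\le w_j/2+2\lambda_j\sqrt{w_j}\quad\Longrightarrow\quad w_j\le1.1\,k2^{-j}\ \text{ for } j\le J. \tag{2}$$
Indeed, by induction $2^jw_j\le k+\sum_{i<j}4\lambda_i\sqrt{1.1\,k2^i}=k+O(k^{7/8}\log k)$.

**Complexity.** Since $1/\delta_j\le1+5k/(t2^j)$, the number of calls is
$$\sum_jT_j=O\left(\frac{k^{3/2}}{\epsilon t}+\frac{k\log k}\epsilon\right).$$
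By (2), applied to $m$, only $O(k)$ calls succeed. This gives the query bound. The set $L$ in each stage depends only on the seed. By Observation 1, the pool therefore has size $O(2^tk^{7/2}/\epsilon)\le2^t(k/\epsilon)^5\le p$.

**Completeness.** Let $f$ be a $k$-junta. Initially $L\setminus K$ contains at most $m$ relevant blocks. Successes preserve this invariant, and it prevents rejection. By Hoeffding's inequality, the halving after stage $j$ violates it with probability at most $e^{-2\lambda_j^2}$. These probabilities sum to less than $0.001$.

**Soundness.** Let $f$ be $\epsilon$-far from $\mathsf{Jun}_k$. With probability at least $5/6$ there is an $\ell$-expanding set $G$. Fix it and write $\gamma=\gamma_\ell$.

For the analysis we maintain an integer $u$, initially $k+\ell$. A success replaces $u$ by $\max(0,u-1)$. A halving replaces it by $\max(0,\lceil u/2-\lambda_j\sqrt u\rceil)$, which is at most $u/2$. Call a halving *regular* if

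- afterwards $L\setminus K$ still contains at least $u$ blocks of $G$, and
- of the $s$ blocks in $K\cap L$, at most $s/2+\lambda_j\sqrt s$ survive.

We abort the run at the first irregular halving. By Hoeffding's inequality this happens with probability less than $0.01$. Until then, $L\setminus K$ always contains at least $u$ blocks of $G$. Moreover, $m+|K\cap L|$ is unchanged by successes and obeys the recurrence in (2). Hence all calls are light.

Let $u_j$ be the value of $u$ at the end of stage $j$, or $0$ if the run has rejected or been aborted by then. Define
$$\Delta=\sum_{j<J}2^{j+2}\lambda_j\sqrt{u_j}.$$
The *surplus* $\sigma=u-m$ starts at $\ell$. While it is positive, successes do not change it, and the halving after stage $j$ leaves it at least $\sigma/2-2\lambda_j\sqrt{u_j}$. By induction, if $\Delta\le\ell/2$, then $2^j\sigma\ge\ell/2$ in every stage $j$ that is reached. In particular,
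$$\Delta\le\ell/2\quad\Longrightarrow\quad u\ge\ell\,2^{-J-1}\ \text{ in stage }J,\text{ as long as the run has not rejected.} \tag{3}$$

*Case $\ell\le k$.* Stage $j$ starts with $u\le2k2^{-j}$, and $\gamma\ge c_0\epsilon/\log k$. For large $C$, Lemma 4 applies and gives
$$\mathbb E[u_j]\le2k2^{-j}e^{-\tau_j},\qquad\text{where }\tau_j=\frac{C\gamma\sqrt k\,2^{3j/4}}{16\,\epsilon\,\ell}.$$
Put $\omega=\ell/\sqrt k$. In the rest of the proof, implied constants do not depend on $C$.

- If $\omega\ge1$, then $\tau_j=\Omega(C2^{3j/4}\omega^{-4/3})$, and we use $e^{-\tau/2}=O(\tau^{-3/4})$.
- If $\omega\le1$, then $\tau_j=\Omega(C2^{3j/4}\omega^{-2/3})$, and we use $e^{-\tau/2}=O(\tau^{-3/2})$.

Either way, $e^{-\tau_j/2}=O(C^{-3/4}2^{-9j/16}\omega)$. Jensen's inequality yields
$$\mathbb E[\Delta]=O\Big(C^{-3/4}\omega\sqrt k\sum_j\lambda_j2^{-j/16}\Big)=O(C^{-3/4}\ell).$$
So $\Delta>\ell/2$ has probability $O(C^{-3/4})$. The choice of $J$ gives $\tau_J=\Omega(Ck/\ell)$, and hence
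$$\Pr[u_J\ge\ell2^{-J-1}]\le\frac{4k}\ell e^{-\tau_J}\le\frac{4k}{\ell\,\tau_J}=O(1/C).$$
By (3), the probability of accepting without being aborted is $O(C^{-3/4})$.

*Case $\ell>k$.* Now $u_j\le2\ell2^{-j}$, so $\Delta=O(\sqrt\ell\,k^{3/8}\log k)\le\ell/2$ always. By (3) and Lemma 3, each call in stage $J$ succeeds with probability $\Omega(\gamma\delta_J2^{-J})$. The tester rejects after $O(k2^{-J})$ successes. The expected number of calls needed for this is $O(k/(\gamma\delta_J))=O(T_J/C)$. By Markov's inequality, the probability of accepting without being aborted is $O(1/C)$.

For large $C$, the tester rejects in both cases with probability at least $5/6-0.02>2/3$. ∎

### 4.3 Proof of Lemma 2

Start with $G$ equal to the set of all blocks, and go through the levels in decreasing order. We maintain that $|G|<k+2\ell$ when level $\ell$ begins. This holds for the top level.

At level $\ell$, repeat the following while $|G|\ge k+\ell$. Look for $B\subseteq G$ with $1\le|B|\le\ell$ and $\mathrm{Inf}_f(B)<\gamma_\ell|B|/\ell$, and delete it from $G$. If there is no such $B$, then by monotonicity any $k+\ell$ blocks of $G$ form an $\ell$-expanding set, and we are done.

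Suppose that we never finish in this way. At level $\ell$, fewer than $\ell$ blocks are deleted before the last deletion, so fewer than $2\ell$ are deleted in all. By subadditivity they have influence less than $2\gamma_\ell$. After level $1$ we have $|G|\le k$, and the complement of $G$ has influence less than $2\sum_\ell\gamma_\ell\le\epsilon/4$. This contradicts the conclusion of Lemma 1. ∎

### 4.4 Proof of Theorem 2

To save memory, we count relevant blocks in small batches and forget each batch when it is finished. Let $C'$ be a large constant and $s$ an integer with $C'\log k\le s\le k$. For each level $\ell$ in turn, set
$$\ell'=\min(\ell,k),\quad \rho=\min\Big(1,\frac{C'k\log k}{\ell'^2}\Big),\quad b=\Big\lceil\frac{\rho k}s\Big\rceil,\quad T=\Big\lceil\frac{C'(s+\ell'\log k)\log k}\epsilon\Big\rceil,$$
and do the following.

1. Keep each block with probability $\rho$, and assign each kept block to a uniformly random one of $b$ batches. Set a counter to zero.
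2. For each batch $L$, start with $K=\emptyset$ and call $\mathsf{Probe}(L,K,1,12s)$ a total of $T$ times. Reject as soon as $|K|>3s$. At the end, add $|K|$ to the counter.
3. Reject if the counter exceeds $\rho(k+\ell'/2)$.

Accept if no level rejects. All calls are light.

The batches are determined by the seed. The tester stores only $K$, some counters and the state of one binary search. This takes $O(s\log k+\log(1/\epsilon))$ bits, so we may take $s=\Theta(\min(k,S/\log k))$. Since $\rho\ell'\le\sqrt{C'k\log k}$, each level makes $O(bT)=\widetilde O((k+k^{3/2}/s)/\epsilon)$ queries.

Let $f$ be a $k$-junta. A given batch has more than $3s$ relevant blocks with probability at most $e^{-s}$. More than $\rho(k+\ell'/2)$ relevant blocks are kept with probability $0$ if $\rho=1$, and with probability at most $e^{-\rho\ell'^2/(12k)}=k^{-\Omega(C')}$ otherwise. So $f$ is accepted with probability $1-o(1)$.

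Now let $G$ be $\ell$-expanding and consider level $\ell$. By a Chernoff bound, with probability $1-o(1)$ more than $\rho(k+3\ell/4)$ blocks of $G$ are kept.

If $\ell\le k$, apply Lemma 4 to each batch with $u_0=\min(|G\cap L|,3s+1)$. Except with probability $k^{-2}$, the batch either causes rejection or adds at least $|G\cap L|$ to the counter. As $b\le k$, the tester rejects with probability $1-o(1)$.

If $\ell>k$, there is only one batch. While $|K|\le3\rho k/2$, at least $\rho\ell/4$ blocks of $G$ lie in $L\setminus K$. By Lemma 3, each call then succeeds with probability $\Omega(\gamma_\ell\rho)$. So $|K|$ exceeds $3\rho k/2$ after an expected $O(k/\gamma_\ell)=o(T)$ calls. Again the tester rejects with probability $1-o(1)$. Lemmas 1 and 2 complete the proof. ∎

### 4.5 Proof of Theorem 3

Let $\epsilon'=\epsilon/30$, $\;t=\lfloor(\log p)/6\rfloor$ and $\delta=\min(1,t/(4k))$, and let $L$ consist of all blocks. Starting from $K=\emptyset$, the preprocessor makes $\lceil Ck/(\delta\epsilon')\rceil$ calls to $\mathsf{Probe}(L,K,\delta,t)$, for a large constant $C$. It rejects as soon as $|K|>k$. Otherwise it pads $K$ to an ordered list $\mathcal J$ of $k$ blocks, which is the state.

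The preprocessor never rejects a $k$-junta, and the bounds on queries and pool size follow from Observation 1. All calls are light. By Lemma 3 and Markov's inequality, with probability at least $0.99$,
$$\text{the preprocessor rejects, or ends with }\mathrm{Inf}_f(L\setminus K)<\epsilon'/4. \tag{4}$$
If $f$ is $\epsilon'$-far from $\mathsf{Jun}_k$, then by Lemma 1 it is rejected with probability at least $5/6-0.01>4/5$. So assume that $\mathrm{dist}(f,f^*)<\epsilon'$.

The sampler is essentially that of [CGM11]. For $w\in\{0,1\}^N$, let $y(w)$ give the value $w_i$ to every variable of block $i$. The sampler picks a uniform $z\in\{0,1\}^k$, then a uniform $w$ of weight $N/2$ with $w_{\mathcal J}=z$, and outputs $(z,f(y(w)))$.

Let $\mathcal U$ be the uniform distribution on strings of weight $N/2$. Since $N\ge100k^2$, any $s\le2k$ coordinates of $w\sim\mathcal U$ take each value with probability between $2^{-s-1}$ and $2^{-s+1}$. In particular, the sampler's $w$ has density at most $2$ with respect to $\mathcal U$.

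For a fixed $w$ of weight $N/2$ and a random partition, $y(w)$ is uniform. So with probability at least $0.9$ the partition satisfies
$$\Pr_{w\sim\mathcal U}[f(y(w))\ne f^*(y(w))]\le10\epsilon'.$$
With probability at least $0.99$ it also separates the relevant variables of $f^*$. These two events and (4) hold together with probability more than $4/5$. Assume that they hold and that the preprocessor accepts.

Let $B$ be the set of relevant variables of $f^*$ outside the blocks of $\mathcal J$. By (4), $\mathrm{Inf}_{f^*}(B)\le\epsilon'/4+2\epsilon'$. Let $\pi$ send every other relevant variable to the position of its block in $\mathcal J$, and send $B$ injectively to unused positions. Let $g(z)$ be the value of $f^*$ when each relevant variable $i$ is set to $z_{\pi(i)}$. Then $g$ is a permutation of the core.

The event $f^*(y(w))\ne g(w_{\mathcal J})$ depends on at most $2k$ coordinates of $w$. If these were independent and uniform, it would have probability $\mathrm{Inf}_{f^*}(B)$. The sampler therefore errs with probability at most $2\,(10\epsilon'+2\cdot\frac94\epsilon')<\epsilon$. ∎

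*Remark 1.* Tolerance does not require a small pool. Run any of these testers, or Blais's, on a $k$-junta $g$. In each call $R$ is independent of $x$ and $y$, so each of the $N+1$ hybrids is uniform. If there are at most $T$ calls, the run on $f$ thus coincides with the run on $g$ except with probability $T(N+1)\,\mathrm{dist}(f,g)$. This is the tolerance bound used in [CGM11]. It also shows that our algorithms tolerate distance $\mathrm{poly}(\epsilon/k)$.

## 5 Lower bounds

### 5.1 The hard functions

Let $h=\lfloor k/2\rfloor$. Given $\alpha$ and $\theta$, draw $f$ as follows.

- Choose a uniform $h$-subset $M\subseteq[3k]$ and let $V=[3k]\setminus M$. The *address* of a string $x$ is $x_M$.
- Put each $i\in V$ in a set $A$ independently with probability $\alpha$.
- Independently for each address $a$, draw an *entry* $(\beta_a,P_a)$. Here $\beta_a$ is a uniform bit, and $P_a$ contains each $i\in A$ independently with probability $\theta$.
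- Set $f(x)=\beta_a\oplus\bigoplus_{i\in P_a}x_i$, where $a=x_M$.

If $|A|\le k-h$, then $f$ is a $k$-junta. The following converse is proved in Appendix C.

**Lemma 5.** *Let $\kappa\ge1$ and $\theta=16\epsilon/\kappa$. For any fixed $M$ and $A$ with $|A|\ge k-h+\kappa$, the function $f$ is $\epsilon$-far from $\mathsf{Jun}_k$ with probability $1-o(1)$.*

Put $\alpha_\pm=(k-h\pm10\sqrt k)/|V|$, so that $\alpha_\pm=1/5+O(k^{-1/2})$. By Hoeffding's inequality, $|A|\le k-h$ under $\alpha_-$ and $|A|\ge k-h+\sqrt k$ under $\alpha_+$, each with probability at least $0.99$.

Consider an algorithm with $q$ queries and pool size $p$, and fix its seed. Let
$$D=\min(3k,\lceil10\log(10p)\rceil)=O(d).$$
Call $M$ *separating* if any two strings of the pool with the same address differ in at most $D$ coordinates of $[3k]$. If $D=3k$, every $M$ is separating. Otherwise $M$ fails to be separating with probability at most $p^2(6/7)^D\le0.01$. This is our only use of the bound on the pool.

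Fix a separating $M$. We define the *record* of a run. At the first query $x^a$ with address $a$, record $f(x^a)$. At a later query $x$ with this address, record whether $i\in P_a$, for each $i\in V$ with $x_i\ne x^a_i$ for which this has not been recorded yet. Such a bit is a *toss of $i$*, and it is *heads* if $i\in P_a$.

**Observation 2.** *The record determines the run and contains at most $qD$ tosses. Given $A$ and the record so far:*

- *the first answer at a new address is a uniform bit;*
- *a toss of $i$ is heads with probability $\theta$ if $i\in A$, and with probability $0$ otherwise;*
- *the entries of unvisited addresses have their original distribution, independently of the other entries.*

Indeed, $\beta_a$ masks the first answer at $a$, so this answer reveals nothing about $P_a$. Every later answer at $a$ is the XOR of the first answer and recorded tosses.

### 5.2 Testers

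*Proof (of Theorem 4, item 1).* Take $\theta=16\epsilon/\sqrt k$. By Lemma 5 and averaging, there are a seed and a separating $M$ for which the records under $\alpha_-$ and $\alpha_+$ have statistical distance at least $1/4$. By Pinsker's inequality their Kullback–Leibler divergence is $\Omega(1)$.

We bound this divergence by the chain rule. First answers contribute nothing. Neither does a toss of a variable that has already shown heads.

Suppose that $i$ has been tossed $s$ times without showing heads. The likelihood of the record factors over the variables, so the posterior odds of $i\in A$ are $\frac\alpha{1-\alpha}(1-\theta)^s$. These odds differ by a factor $1+O(k^{-1/2})$ between $\alpha_-$ and $\alpha_+$. The same is therefore true of the probabilities $\mu_-,\mu_+\le\theta$ that the next toss of $i$ is heads. That toss contributes
$$O\left(\frac{(\mu_+-\mu_-)^2}{\mu_+(1-\mu_+)}\right)=O(\theta/k).$$
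Hence $qD\theta/k=\Omega(1)$, that is, $q=\Omega(k^{3/2}/(\epsilon d))$. ∎

*Proof (of Theorem 4, item 2).* Take $\alpha=1$ and $\theta=16\epsilon/k$. By Lemma 5, there are a seed and a separating $M$ for which the tester rejects with probability at least $1/2$.

A record with at most $k-h$ heads is consistent with a $k$-junta: let each $P_a$ consist of its recorded heads, and choose $\beta_a$ to match the first answer. So rejection requires more than $k/2$ heads. The expected number of heads is at most $qD\theta$, whence $qD\theta\ge k/4$. ∎

### 5.3 Extractors

Take $\alpha=\alpha_-$ and $\theta=1000\epsilon/k$. For an injection $\pi:M\cup A\to[k]$ and $z\in\{0,1\}^k$, consider any $x$ with $x_i=z_{\pi(i)}$ for all $i\in M\cup A$. Write $g_\pi(z)=f(x)$ and $a_\pi(z)=x_M$.

A one-query sampler *works for $f$* if it is an $\epsilon$-noisy sampler for some $g_\pi$. When $|A|\le k-h$, every permutation of the core has the form $g_\pi$. The injection may depend on all of $f$. The next lemma shows that a working sampler nonetheless determines a map that is nearly injective on $A$.

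**Lemma 6.** *Fix $M$, a one-query sampler, and a set $W$ of at most $2^{k/4}$ addresses. There is a map $\varphi:V\to[k]$, depending only on these, with the following property. Let $|A|\le k-h$ and $|\varphi(A)|\le|A|-k/50$, and fix the entries of the addresses in $W$ arbitrarily. Then the sampler works for $f$ with probability at most $2^{-k}$ over the remaining entries.*

*Proof.* Run the sampler, answering its query $y$ by a uniform bit $e$, and let $(z,b)$ be its output. Let $\nu$ be the distribution of $(y,e,z,b)$. The corresponding distribution with oracle $f$ is given by
$$\nu_f(E)=2\,\nu\big(E\text{ and }f(y)=e\big).$$
Put $\xi=2^{-k/4}$. An address $a$ is *heavy* if $a\in W$ or $\nu(y_M=a)>\xi$. For $i\in V$ and $j\in[k]$, let $E_{ij}$ be the event that $y_M$ is not heavy and $y_i=z_j$. Define $\varphi(i)$ to be an index $j$ maximizing $\nu(E_{ij})$.

For an injection $\pi$, let $\Lambda_\pi$ be the number of $i\in A$ for which $E_{i,\pi(i)}$ fails. Note that $\theta\Lambda_\pi\le\theta k\le1/2$.

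*Step 1: $\Lambda_\pi$ is large on average.* Over the random entries, $\nu_f(E_{ij})$ has mean $\nu(E_{ij})$. It is a sum of independent terms, one for each non-heavy address $a$, lying in $[0,2\nu(y_M=a)]$. The squared lengths of these intervals sum to at most $4\xi$. By Hoeffding's inequality, except with probability $O(k^2)\,e^{-\Omega(1/\xi)}$,
$$|\nu_f(E_{ij})-\nu(E_{ij})|\le0.01\quad\text{for all }i,j. \tag{5}$$

Suppose that (5) holds and that $z$ is uniform under $\nu_f$. For $j\ne\varphi(i)$, the events $E_{ij}$ and $E_{i,\varphi(i)}$ together imply $z_j=z_{\varphi(i)}$. Their probabilities under $\nu_f$ therefore sum to at most $3/2$. With (5) and the choice of $\varphi(i)$, this gives $\nu_f(E_{ij})\le0.76$.

An injection agrees with $\varphi$ on at most $|\varphi(A)|$ elements of $A$, so it disagrees on at least $k/50$. Hence, for every $\pi$,
$$\mathbb E_{\nu_f}\Big[\frac\theta2\Lambda_\pi\Big]\ge\frac\theta2\cdot\frac k{50}\cdot\frac15=2\epsilon. \tag{6}$$

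*Step 2: large $\Lambda_\pi$ causes errors.* Fix $\pi$. Call $a$ *special* if it is heavy or $\nu(a_\pi(z)=a)>\xi$. There are at most $3/\xi$ special addresses. Fix their entries, and define
$$X_\pi=\mathbb E_{\nu_f}\Big[\mathbf 1\{a_\pi(z)\text{ is not special}\}\cdot\Big(\mathbf 1\{b\ne g_\pi(z)\}-\frac\theta2\Lambda_\pi\Big)\Big].$$
We claim that $X_\pi$ has nonnegative mean over the remaining entries. Fix $(y,e,z,b)$ with $a=a_\pi(z)$ not special, and condition on $f(y)=e$.

- If $y_M\ne a$, then $g_\pi(z)$ is still a uniform bit. So $b\ne g_\pi(z)$ with probability $1/2\ge\theta\Lambda_\pi/2$.
- If $y_M=a$, then $Z=\{i\in A:y_i\ne z_{\pi(i)}\}$ has size $\Lambda_\pi$, and $g_\pi(z)\oplus e$ is the parity of $|P_a\cap Z|$. The conditioning does not affect the distribution of $P_a$. The parity is odd with probability $\frac12(1-(1-2\theta)^{\Lambda_\pi})$, which lies in $[\theta\Lambda_\pi/2,\,1/2]$. So either value of $b$ is wrong with probability at least $\theta\Lambda_\pi/2$.

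This proves the claim.

Changing the entry of one non-special address $a$ changes $X_\pi$ by at most $4\nu(y_M=a)+4\nu(a_\pi(z)=a)$. These numbers are at most $8\xi$ and sum to at most $8$. McDiarmid's inequality and $\epsilon\ge2^{-k/10}$ give
$$\Pr[X_\pi\le-\epsilon/2]\le\exp\left(-\frac{\epsilon^2}{128\,\xi}\right)\le\exp\left(-\frac{2^{k/20}}{128}\right).$$

*Step 3: conclusion.* There are at most $k^k$ injections. So except with probability $2^{-k}$, (5) holds and $X_\pi>-\epsilon/2$ for all $\pi$. Assume this.

If $z$ is not uniform under $\nu_f$, the sampler does not work. If it is uniform, then $a_\pi(z)$ is special with probability at most $3\cdot2^{k/4-h}<\epsilon/2$. By (6), every $\pi$ then satisfies
$$\Pr_{\nu_f}[b\ne g_\pi(z)]\ge X_\pi+2\epsilon-\epsilon/2>\epsilon.$$
So the sampler does not work in this case either. ∎

Say that $\varphi$ *spreads* $A$ if $|\varphi(A)|>|A|-k/50$. Since $|V|\ge5k/2$, any fixed $\varphi:V\to[k]$ has at least $(|V|-k)/2\ge3k/4$ disjoint colliding pairs. Each pair lies inside $A$ independently, with probability $\alpha_-^2\ge1/30$. So we expect at least $k/40$ of them inside $A$, and a Chernoff bound gives a constant $c_1>0$ with
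$$\Pr_A[\varphi\text{ spreads }A]\le2^{-c_1k}. \tag{7}$$

*Proof (of Theorem 4, item 3).* We may assume that $q\le2^{k/4}$, since otherwise the bound holds. Fix a seed and a separating $M$ such that, with probability at least $3/4$, we have $|A|\le k-h$ and the resulting sampler works for $f$.

The record $\mathcal R$ of the preprocessor determines the sampler and the set $W$ of visited addresses. Hence it determines the map $\varphi_{\mathcal R}$ of Lemma 6 (on rejection, take any map). By Lemma 6 and Observation 2, $\varphi_{\mathcal R}$ spreads $A$ with probability at least $3/4-2^{-k}\ge1/2$. If $A$ and $\mathcal R$ were independent, this probability would be at most $2^{-c_1k}$, by (7). The data processing inequality gives
$$I(A;\mathcal R)\ge c_1k/2-1.$$

On the other hand, $I(A;\mathcal R)$ is at most the expected divergence of the law of $\mathcal R$ given $A$ from any fixed law. Take the law of $\mathcal R$ given $A=V$. By Observation 2, only tosses of variables outside $A$ contribute, and each contributes $\log\frac1{1-\theta}=O(\theta)$. Thus $qD\theta=\Omega(k)$, that is, $q=\Omega(k^2/(\epsilon d))$. ∎

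*Proof (of Theorem 4, item 4).* Fix a seed and an $M$ such that, with probability at least $3/4$, we have $|A|\le k-h$ and the resulting sampler works for $f$. By (7) and Lemma 6 with $W=\emptyset$, the sampler given by any one fixed state achieves this with probability at most $2^{-c_1k}+2^{-k}$. So there must be $2^{\Omega(k)}$ states. ∎

## Appendix

### A Proof of Lemma 3

In a light call, the expected number of buckets containing a known block is at most $t/4$. So with probability at least $1/2$, at most half of the buckets contain one. Condition on such a placement of the known blocks. The blocks of $L\setminus K$ now enter $R$ independently, with a common probability $\delta'\ge\delta/2$. The call succeeds with conditional probability $\mathbb E[\mathrm{Inf}_f(R)]$.

Every set of variables that meets $L\setminus K$ meets $R$ with probability at least $\delta'$. By the Fourier formula in (1), $\mathbb E[\mathrm{Inf}_f(R)]\ge\delta'\,\mathrm{Inf}_f(L\setminus K)$. This gives the first claim.

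For the second, fix $u$ blocks of the expanding set in $L\setminus K$, and let $X$ count those that enter $R$. Since $\min(X,\ell)/\ell\ge1-(1-1/\ell)^X$,
$$\mathbb E[\mathrm{Inf}_f(R)]\ge\gamma_\ell\big(1-(1-\delta'/\ell)^u\big)\ge\gamma_\ell(1-e^{-au})\ge\gamma_\ell\,\frac{au}{1+au}.$$
The conditioning costs a factor of $1/2$. ∎

### B Proof of Lemma 4

Let $a=\delta/(2\ell)\le1/2$ and $\Phi(u)=ue^{au}$. Track the value of $u$ after each call, setting it to $0$ if the process is aborted.

If currently $u\ge1$, then $L\setminus K$ contains at least $u$ blocks of the expanding set. A success multiplies $\Phi$ by
$$(1-1/u)e^{-a}\le e^{-(a+1/u)}\le1-\frac{1+au}{2u},$$
where we used $e^{-x}\le1-x/2$ for $0\le x\le3/2$. By Lemma 3, a success has probability at least $\frac{\gamma_\ell}2\cdot\frac{au}{1+au}$. So each call multiplies the expectation of $\Phi$ by at most $1-\gamma_\ell a/4$. Using $u_0\le\gamma_\ell T/8$, we conclude that
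$$\mathbb E[u]\le\mathbb E[\Phi(u)]\le u_0\,e^{au_0-\gamma_\ell aT/4}\le u_0\,e^{-\gamma_\ell aT/8}.$$
This is the claimed bound. ∎

### C Proof of Lemma 5

By (1), it suffices to show that with probability $1-o(1)$, every $H$ of size at most $k$ has $\mathrm{Inf}_f([n]\setminus H)\ge2\epsilon$. Such an $H$ either misses some $i\in M$, or misses a set $B\subseteq A$ with $|B|\ge\kappa$.

For $i\in M$, pair up the addresses that differ only in coordinate $i$. Then $\mathrm{Inf}_f(\{i\})$ is an average of $2^{h-1}$ independent variables in $[0,1/2]$, each of mean $1/4$. It is at least $1/8\ge2\epsilon$, except with probability $e^{-\Omega(2^h)}$.

For $B\subseteq A$ with $|B|\ge\kappa$, the influence of $B$ is half the fraction of addresses $a$ with $P_a\cap B\ne\emptyset$. Each address has this property independently, with probability at least $1-e^{-16\epsilon}\ge8\epsilon$. By a Chernoff bound the fraction is at least $4\epsilon$, except with probability $e^{-\epsilon2^h}$.

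Since $\epsilon2^h=2^{\Omega(k)}$, a union bound over all $i$ and the at most $2^{3k}$ sets $B$ finishes the proof. ∎
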